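# Network Evaluations Needed for Valid Two-Sample Testing at Fixed Denoiser Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-based two-sample tests compare two learned denoisers on corrupted held-out observations, and they keep their level whatever the networks are. We determine how many network evaluations any test with this guarantee needs in the worst case. We consider distributions on $[-1,1]^d$ whose smoothed versions, at a fixed noise level, have squared Hellinger distance at least $\delta$. The denoisers have integrated squared error at most a small constant $\epsilon$, and the components of the error that bias their comparison have squared norm at most $\epsilon\delta$. For large $d$ and $e^{-cd}\le\delta\le1-\epsilon$, the answer is of order $d/\delta$. With at most $cd/\delta$ evaluations, worst-case power exceeds the level by at most $\epsilon$, even if the test queries arbitrary points adaptively and holds $e^{cd}$ observations. Here $c>0$ depends only on $\epsilon$ and the noise level. The Jeffreys-weighted test of English et al. attains the rate with one corruption per observation. The hard networks display Pitman's transform of the log-likelihood-ratio walk, which alters few of its steps yet has the same law under both populations. For exact denoisers, we also show that no choice of weights lets the original statistics detect every constant separation on $\mathbb R^d$ with $o(d/\log d)$ evaluations.

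## 1 Introduction

Diffusion models and stochastic interpolants describe a distribution through its denoisers at a continuum of noise levels. English et al. [1] turn this description into a two-sample test. They fit one network to each population, score each held-out observation by the difference of the two denoising losses, and calibrate by permutation. The test is valid for arbitrary networks, and with Jeffreys weights its target is a divergence between the smoothed populations.

Once the networks are trained, the main cost is evaluating them. The test spends its evaluations at independently drawn noise levels and corruptions, which appears wasteful. A test could instead search for the places where the networks disagree, or use the labelled observations to learn how to read their replies. We ask how much any such strategy can save.

For sampling, the analogous question has been settled up to logarithms [2, 3, 4]. The lower bounds hide a random codebook from the algorithm. They do not apply to testing, because a test is handed codewords as data. It can follow an observation along its own noising path and locate by bisection the level at which the networks recognise it. Accurate networks must then reveal most of the evidence carried by that observation.

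We show that revealing most of the evidence can be worthless. In our example an observation consists of $m$ words that are recognised one after another. Its log-likelihood ratio is an $m$-step random walk, which drifts upwards under one population and downwards under the other. The networks report the steps truthfully, except that they reverse those that would set a new minimum. This is Pitman's transform [5]. It changes a small fraction of the steps, so the networks are accurate, but its law does not depend on the sign of the drift [6]. To learn more, a test must discover a word that it was not given, at a cost of order $d$ evaluations.

Throughout, the range of noise levels is fixed and the networks are accessed as black boxes. Our contributions are the following: **(i)** for populations on the cube and fields of fixed accuracy $\epsilon$ in the sense of Definition 1, every test that is valid for arbitrary networks needs $\Omega(d/\delta)$ evaluations in the worst case at separation $\delta\in[e^{-cd},1-\epsilon]$, given at most $e^{cd}$ observations per population (Section 3.5); **(ii)** the test of [1] attains this rate on the same class, so adaptivity improves its worst-case number of evaluations by at most a constant factor (Section 3.6); and **(iii)** even with exact fields, the statistics of [1] need $\Omega(d/\log d)$ evaluations for some pair at constant separation, whatever their weighting, sampling density and representation (Section 4).

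## 2 Preliminaries

### 2.1 Gaussian Channels and Denoisers

Each half of the Gaussian-bottleneck interpolant of [1] sends an observation $\omega$ to $a_s\omega+\sigma_sz$, where $z\sim\mathcal N(0,\mathbb I_d)$. We divide by $\sigma_s$ and write
$$y=\beta\omega+z,\qquad \beta=a_s/\sigma_s\in(0,B],$$
where $B>0$ is fixed. The Jeffreys weight for denoisers becomes $\beta\,\mathrm d\beta$. Velocities are known affine functions of denoisers, so we work with denoisers.

For a law $P$, let $\zeta^P_\beta$ be the density of $y$ when $\omega\sim P$, and let $\eta^P_\beta(y)=\mathbb E[\omega\mid y]$. For compactly supported $P$ and $P'$, the mismatched-estimation identity [7] states that
$$\mathrm{KL}(\zeta^P_B\,\|\,\zeta^{P'}_B)=\int_0^B\beta\,\mathbb E_{y\sim\zeta^P_\beta}|\eta^P_\beta(y)-\eta^{P'}_\beta(y)|^2\,\mathrm d\beta. \tag{1}$$

For populations $\rho_0,\rho_1$ we use the superscripts $0,1$, and we define
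$$\|f\|^2=\int_0^B\beta\int|f_\beta|^2(\zeta^0_\beta+\zeta^1_\beta)\,\mathrm dy\,\mathrm d\beta,\qquad r_\beta=\frac{\zeta^0_\beta-\zeta^1_\beta}{\zeta^0_\beta+\zeta^1_\beta}.$$
By (1), $J=\|\eta^0-\eta^1\|^2$ is the Jeffreys divergence between $\zeta^0_B$ and $\zeta^1_B$. With $H^2(\zeta,\zeta')=1-\int\sqrt{\zeta\zeta'}$, the inequality $\mathrm{KL}\ge2H^2$ gives $J\ge4H^2(\zeta^0_B,\zeta^1_B)$.

### 2.2 Two-Sample Testing with an Evaluation Budget

An *instance* consists of laws $\rho_0,\rho_1$ on $[-1,1]^d$ and measurable fitted fields $\widehat\eta^0,\widehat\eta^1\colon(0,B]\times\mathbb R^d\to[-1,1]^d$. A test receives $n$ independent held-out observations from each population. In one *evaluation* it chooses any $(\beta,y)$ and receives both $\widehat\eta^0_\beta(y)$ and $\widehat\eta^1_\beta(y)$. It makes at most $Q$ evaluations, each of which may depend on the data, the earlier replies and internal randomness. All other computation is free.

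A test is *valid at level $\kappa$* if, for every pair of fields, it rejects with probability at most $\kappa$ whenever the two samples have the same law. The permutation test of [1] has this property.

**Definition 1 (Alternatives).** Write $e_\ell=\widehat\eta^\ell-\eta^\ell$. The class $\mathcal A(\delta,\epsilon)$ consists of the instances with
$$H^2(\zeta^0_B,\zeta^1_B)\ge\delta,\qquad \|e_0\|^2+\|e_1\|^2\le\epsilon,\qquad \|e_0-e_1\|^2+\|r(e_0+e_1)\|^2\le\epsilon\delta. \tag{2}$$

The second condition bounds the sum of the four integrated diagonal and cross errors that appear in the consistency result of [1]. The third bounds the two components of the error that bias the test statistic. It holds whenever $\|e_0\|^2+\|e_1\|^2\le\epsilon\delta/2$, but it also permits an error shared by both networks to exceed a weak signal.

## 3 The Evaluation Cost of Valid Tests

The construction has parameters $m\in\mathbb N$, $\alpha\in(0,\frac14]$ and $h\in(0,1]$, a tilt $\theta$, and a block length $b$ of order $d$. Constants $C$ depend only on $B$. The symbols $O$, $o$ and $\Omega$ refer to $d\to\infty$. They may depend on $B,m,\alpha,h$, and they are uniform in $\beta$ and in the tilt.

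### 3.1 A Signed Codebook

Let $\nu$ be the uniform law on $\{\pm1\}^b$. The density of $\mathcal N(\beta x,\mathbb I_b)$ relative to $\zeta^\nu_\beta$ is
$$L(x,y)=\prod_{l=1}^b\frac{e^{\beta x_ly_l}}{\cosh(\beta y_l)}\le2^b,\qquad \mathbb E_{x\sim\nu}L(x,y)=1.$$
If $x\sim\nu$ and $y=\beta x+z$, then $\log_2L$ has mean $bI(\beta)$, where $I$ is the mutual information of the binary-input Gaussian channel. By the I-MMSE relation [8], $I'(\beta)=\beta\,\mathrm{mmse}(\beta)/\log2$, which is positive and continuous. Fix $\gamma>0$ such that $I'\ge6\gamma/B$ on $[B/2,B]$.

Put $\beta_j=\frac B2(1+j/m)$ for $0\le j\le m$, and $N=\lfloor\gamma b/m\rfloor$. For $1\le j\le m$, choose a set $\mathcal K_j$ of $N$ consecutive integers in
$$[\,bI(\beta_{j-1})+\gamma b/m,\ \ bI(\beta_j)-\gamma b/m\,].$$
A *codebook of type $j$* has $2^k$ indices of *rate* $k$ for each $k\in\mathcal K_j$. Half of the indices of each rate have sign $\chi_i=+1$ and half have sign $\chi_i=-1$. An index $i$ of rate $k$ has weight $p_i=(1-\alpha)2^{-k}/N$ and an independent random *word* $x_i\sim\nu$. For real $|\vartheta|\le\frac12$, define
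$$P_\vartheta=\alpha\nu+\sum_ip_i(1+\vartheta\chi_i)\,\delta_{x_i}.$$
The *sign* $\xi$ of a draw is $\chi_i$ if it comes from index $i$, and $0$ if it comes from $\nu$.

Fix $(\beta,y)$ and put $a_i=p_iL(x_i,y)$. The denoiser of $P_\vartheta$ is
$$D(\vartheta)=\frac{U(\vartheta)}{Z(\vartheta)}=\frac{\alpha\tanh(\beta y)+\sum_i(1+\vartheta\chi_i)a_ix_i}{\alpha+\sum_i(1+\vartheta\chi_i)a_i}.$$
Call an index, and its word, *visible* if $a_i\ge h$. The visible index with the largest $a_i$ is *selected*, with ties broken in a fixed order. Write $a_*,x_*,\widehat\xi$ for its value, word and sign. If no index is visible, set $a_*=\widehat\xi=0$.

We approximate $D$ by keeping the selected word and replacing the invisible words by their expectation. With $a_i^<=a_i\mathbf 1\{a_i<h\}$, define
$$q=\alpha+\sum_i\mathbb E[a_i^<],\qquad q\bar x=\alpha\tanh(\beta y)+\sum_i\mathbb E[a_i^<x_i],\qquad F(t)=\frac{q\bar x+(1+t)a_*x_*}{q+(1+t)a_*}.$$
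These expectations are over the words at fixed $y$. Thus $q\in[\alpha,1]$ and $\bar x\in[-1,1]^b$ do not depend on the realised codebook.

Both $D$ and $F$ are holomorphic on the open unit disc. For complex $|t|,|t'|\le\frac12$, we have $|F(t)|\le3\sqrt b$ and
$$|F(t)-F(t')|=\frac{|t-t'|\,a_*q\,|x_*-\bar x|}{|q+(1+t)a_*|\,|q+(1+t')a_*|}\le8|t-t'|\sqrt b\,\Lambda,\qquad \Lambda=\frac{a_*q}{(a_*+q)^2}. \tag{3}$$

The first bound below is the counting argument of Wang and Zhang [3].

**Lemma 2 (Visible words are rare).** Let $V$ be the sum of $a_i$ over visible indices that are not selected. For every fixed $(\beta,y)$ and every $t>0$,
$$\sum_i\mathbb P[a_i\ge t]\le\frac2{tN},\qquad \sum_i\mathbb E[(a_i^<)^2]\le\frac{2h}N,\qquad \mathbb EV\le\frac4{hN^2}.$$

*Proof.* We sum over rates. Put $A_k=(1-\alpha)2^{-k}L(x,y)/N$. For every $f\ge0$,
$$\sum_i\mathbb E[a_if(a_i)]=\frac{1-\alpha}N\,\mathbb E_{x\sim\nu}\Big[L(x,y)\sum_{k\in\mathcal K_j}f(A_k)\Big]. \tag{4}$$
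The $A_k$ form a geometric progression with ratio $\frac12$. The inner sum is therefore at most $2/t$ for $f(a)=\mathbf 1\{a\ge t\}/a$, and at most $2h$ for $f(a)=a\mathbf 1\{a<h\}$. This proves the first two bounds.

A visible index $i$ contributes to $V$ only if another index has value at least $a_i$. Given $a_i$, this has probability at most $2/(a_iN)$. Hence $\mathbb EV\le\frac2N\sum_i\mathbb P[a_i\ge h]\le4/(hN^2)$. ∎

Write $\mathbb E_\vartheta$ for the expectation over the codebook, a draw $\omega\sim P_\vartheta$ and $y=\beta\omega+z$.

**Lemma 3 (One block).** For a codebook of type $j$, real $|\vartheta|\le\frac12$ and large $d$:

1. $\mathbb E_\vartheta\sup_{t\in\mathbb C,\,|t|\le1/2}|F(t\widehat\xi)-D(t)|^2\le Cmh/\alpha$.
2. $b\,\mathbb E_\vartheta\Lambda^2\le Cm$, and this quantity is $o(1)$ if $\beta\notin(\beta_{j-1},\beta_j)$.
3. If $\beta\ge\beta_j$, then $\mathbb P_\vartheta[\widehat\xi\ne\xi]=O(1/d)$.
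4. If $\beta\le\beta_{j-1}$, then $\mathbb E\,\mathrm{KL}(\zeta^{P_\vartheta}_\beta\|\zeta^\nu_\beta)\le e^{-\Omega(d)}$.

*Proof.* We use a change of measure and a concentration bound. Let $\mathbb E^\circ$ be the expectation under which $y\sim\zeta^\nu_\beta$ is independent of the codebook. The law of the codebook and $y$ under $\mathbb E_\vartheta$ has density $Z(\vartheta)\le2Z$ relative to $\mathbb E^\circ$, where $Z=Z(0)$.

When $y=\beta x+z$, the function $\log L(x,y)$ is $2B\sqrt b$-Lipschitz in $z$. By Gaussian concentration, $|\log_2L-bI(\beta)|\le\gamma b/(2m)$ except with probability $e^{-\Omega(d)}$. On this event,
$$\max_kA_k\le e^{-\Omega(d)}\ \text{ if }\beta\le\beta_{j-1},\qquad \min_kA_k\ge e^{\Omega(d)}\ \text{ if }\beta\ge\beta_j. \tag{5}$$

For part 1, let $G$ be the sum of the norms of the four centred sums
$$\sum_i\chi_i^l\,(a_i^<-\mathbb E[a_i^<]),\qquad b^{-1/2}\sum_i\chi_i^l\,(a_i^<x_i-\mathbb E[a_i^<x_i]),\qquad l\in\{0,1\}.$$
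Independence and Lemma 2 give $\mathbb E^\circ G^2\le32h/N$. Let $\widehat U$ and $\widehat Z$ be the numerator and denominator of $F(t\widehat\xi)$. The signs are balanced within each rate, so $\sum_i\chi_i\mathbb E[a_i^<]$ and $\sum_i\chi_i\mathbb E[a_i^<x_i]$ vanish. Consequently, both $|Z(t)-\widehat Z|$ and $b^{-1/2}|U(t)-\widehat U|$ are at most $G+\frac32V$. Since $\operatorname{Re}Z(t)\ge Z/2$,
$$|D(t)-F(t\widehat\xi)|=\frac{|U(t)-\widehat U-F(t\widehat\xi)(Z(t)-\widehat Z)|}{|Z(t)|}\le\frac{12\sqrt b\,(G+V)}Z.$$
As $Z\ge\max(\alpha,V)$, the expectation in part 1 is at most
$$Cb\,\mathbb E^\circ\Big[\frac{G^2}\alpha+V\Big]\le Cb\Big(\frac h{\alpha N}+\frac1{hN^2}\Big).$$
The second term is $o(1)$, and $b/N\le Cm$.

For part 2, suppose that $i$ is selected. Then $Z=(\alpha+\sum_{i'\ne i}a_{i'}^<)+a_i+V$. Under $\mathbb E^\circ$, given $y$, the bracket is independent of $a_i$ and has mean at most $q$. Summing over the possible selected indices and using $\Lambda\le1$, we obtain
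$$\mathbb E^\circ[Z\Lambda^2]\le\sum_i\mathbb E^\circ\frac{a_i^2q^2}{(a_i+q)^3}+\mathbb E^\circ V\le\frac1N\,\mathbb E\sum_k\min\Big(\frac{A_k}q,\frac q{A_k}\Big)+\frac4{hN^2}.$$
The last step uses (4), and its expectation is over $x\sim\nu$ and $y=\beta x+z$. The sum over $k$ is always at most $4$. If $\beta\notin(\beta_{j-1},\beta_j)$, it tends to zero in probability by (5), because $q\in[\alpha,1]$. Multiplying by $2b$ proves part 2.

For part 3, condition on the component that generated $y$. All other words are independent of $y$, so the probability that one of them is visible is at most $2/(hN)$. If the component is an index of rate $k$, its value has the law of $A_k$. By (5), it is visible except with probability $e^{-\Omega(d)}$.

For part 4, we use the usual resolvability argument [9]. The expected divergence is $\mathbb E_\vartheta\log Z(\vartheta)$. Averaging over the other words with Jensen's inequality bounds it by $\mathbb E\log(1+2\max_kA_k)$. This is $e^{-\Omega(d)}$ by (5) and $L\le2^b$. ∎

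### 3.2 Reflection Hides the Drift

Let $0<\theta\le\frac14$. Under $\mathbb P_\pm$, let $\xi_1,\dots,\xi_m$ be the signs of independent draws with tilt $\pm\theta$. Each equals $0$ with probability $\alpha$, and equals $\chi\in\{-1,1\}$ with probability $(1-\alpha)(1\pm\theta\chi)/2$. Put $S_0=0$ and $S_j=\xi_1+\dots+\xi_j$, and define
$$\Pi(\xi)_j=\begin{cases}0&\text{if one of }\xi_1,\dots,\xi_j\text{ is zero},\\ +1&\text{if none is zero and }S_{j-1}=\min_{0\le i<j}S_i,\\ \xi_j&\text{otherwise.}\end{cases}$$
Let $E_j$ be the set of sequences for which either $S_{j-1}=\min_{0\le i<j}S_i$ or one of $\xi_1,\dots,\xi_{j-1}$ is zero. Membership depends only on the first $j-1$ entries, and $\Pi(\xi)_j=\xi_j$ outside $E_j$. Write $|\xi|=(|\xi_1|,\dots,|\xi_m|)$.

The first part of the next lemma is a discrete form of the theorems of Pitman [5] and Rogers and Pitman [6]. We include its proof.

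**Lemma 4 (Pitman's transform).**

1. The pair $(|\xi|,\Pi(\xi))$ has the same law under $\mathbb P_+$ and $\mathbb P_-$.
2. Given any value of this pair, the KL divergence between the two conditional laws of $\xi$ is at most $3\theta^2m^2$.
3. $\sum_j\mathbb P_\pm[\xi\in E_j]\le m^2\alpha+4\theta m+8\sqrt m$.

*Proof.* We first describe the fibres of $\Pi$ on sequences without zeros. Put $l_j=-\min_{i\le j}S_i$. The partial sums of $\Pi(\xi)$ are $Y_j=S_j+2l_j$, and the walk is at its minimum exactly when $l_j=Y_j$. We claim that on a non-empty fibre of length $j$, the variable $l_j$ takes each value in $\{0,\dots,Y_j\}$ exactly once.

This holds for $j=0$. A sequence with $l_j<Y_j$ has exactly one extension for either next symbol of $\Pi$, and that extension preserves $l_j$. The sequence with $l_j=Y_j$ has no extension if the next symbol is $-1$. If the next symbol is $+1$, it has two, with $l_{j+1}=Y_j$ and $l_{j+1}=Y_j+1$. The claim follows by induction.

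Hence $S_j=Y_j-2l_j$ is symmetric about zero under counting measure on the fibre. If $\xi$ contains a zero, the non-zero signs after the first zero are unconstrained. Thus $S_m$ is symmetric on every fibre of $\xi\mapsto(|\xi|,\Pi(\xi))$.

Put $\phi=\operatorname{artanh}\theta$. On such a fibre, $\mathbb P_\pm[\xi]$ equals $e^{\pm\phi S_m}$ times a common constant. Symmetry gives part 1. It also shows that the conditional divergence is
$$2\phi\,\frac{\sum S_m\sinh(\phi S_m)}{\sum\cosh(\phi S_m)}\le2\phi^2m^2\le3\theta^2m^2,$$
where the sums run over the fibre.

For part 3, $l_m$ counts the steps equal to $-1$ that are taken from a running minimum. Each step equals $-1$ with probability at least $\frac14$. The expected number of $j$ with $S_{j-1}$ at its running minimum is therefore at most $4\mathbb E\,l_m$. Doob's inequality gives $\mathbb E\,l_m\le\theta m+2\sqrt m$. Zeros contribute at most $m^2\alpha$. ∎

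### 3.3 Populations and Fitted Fields

Set $b=\lfloor d/(m+1)\rfloor$. Divide the coordinates into blocks $0,\dots,m$ of length $b$. On any remaining coordinates, the observations and fields are zero.

Fix $M=\lceil\exp(\min(1,\beta_0^2)b/16)\rceil$ *keys* in $\{\pm1\}^b$ at pairwise Hamming distance at least $b/4$. For large $d$ they can be chosen greedily, because a Hamming ball of radius $b/4$ has $\nu$-measure at most $e^{-b/8}$. Give every key its own independent codebooks of types $1,\dots,m$.

To draw from $\rho_0$, place a uniformly random key $v$ in block $0$. Then fill each block $j\ge1$ independently from the law $P_\theta$ of the $j$th codebook of $v$. Define $\rho_1$ in the same way with $-\theta$. The sign vector $\xi$ of an observation has law $\mathbb P_+$ or $\mathbb P_-$, respectively. Given $\xi$, the observation has the same law in both cases. Therefore
$$\Big|\log\frac{\mathrm d\rho_0}{\mathrm d\rho_1}\Big|\le2m\phi,\qquad |r|\le\tanh(m\phi)\le m\theta. \tag{6}$$

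For $\beta\le\beta_0$, both fitted fields equal the denoiser of the reference law, which has a uniform key and independent $\nu$-distributed blocks.

For $\beta>\beta_0$, let $\widehat v$ be the key nearest to block $0$ of $y/\beta$. Apply the $j$th codebook of $\widehat v$ to block $j$ of $y$, obtaining $F_j,D_j,\Lambda_j$ and $\widehat\xi_j$. With the upper sign for $\ell=0$ and the lower sign for $\ell=1$, define
$$\widehat\eta^\ell_\beta(y)=\Big(\widehat v,\ F_1\big(\pm\theta\,\Pi(\widehat\xi)_1\big),\ \dots,\ F_m\big(\pm\theta\,\Pi(\widehat\xi)_m\big)\Big). \tag{7}$$
These values lie in the cube. If $y$ is a corrupted observation with key $v$ and $\beta>\beta_0$, a union bound gives
$$\mathbb P[\widehat v\ne v]\le Me^{-\beta_0^2b/8}=e^{-\Omega(d)}. \tag{8}$$

### 3.4 Accuracy and Separation

**Lemma 5 (The instance is an alternative).** Fix $\epsilon\in(0,\frac14]$. There are $m$ and $c>0$, depending only on $B$ and $\epsilon$, with the following property. Let $d$ be large and $e^{-cd}\le\delta\le1-\epsilon$, and put
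$$\alpha=m^{-2},\qquad h=m^{-6},\qquad \theta^2=\frac4m\log\frac1{1-\delta}.$$
With probability at least $1-\epsilon/2$ over the codebooks, all three inequalities in (2) hold strictly.

*Proof.* We bound three sources of error and then check the separation. Note that $\theta^2\le4\delta/(\epsilon m)$, so $\theta\le\frac14$ for large $m$.

For $\beta>\beta_0$, write $e_\ell=e_\ell^{\mathrm{key}}+e_\ell^{\mathrm{cut}}+e_\ell^{\mathrm{sign}}$. Here
$$e_\ell^{\mathrm{key}}=(\widehat v,D_1(\pm\theta),\dots,D_m(\pm\theta))-\eta^\ell,$$
and the other two terms have $j$th blocks
$$e^{\mathrm{cut}}_{\ell,j}=F_j(\pm\theta\widehat\xi_j)-D_j(\pm\theta),\qquad e^{\mathrm{sign}}_{\ell,j}=F_j(\pm\theta\,\Pi(\widehat\xi)_j)-F_j(\pm\theta\widehat\xi_j).$$
For $\beta\le\beta_0$, assign the whole error to $e_\ell^{\mathrm{key}}$.

*The key:* For $\beta>\beta_0$, the true denoiser is the posterior average of the denoisers given each key. Hence $|e_\ell^{\mathrm{key}}|^2\le4d\,\mathbb P[v\ne\widehat v\mid y]$ under population $\ell$, and (8) applies.

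By (1), the integrated error on $(0,\beta_0]$ under population $\ell$ is the divergence from the reference law at level $\beta_0$. Convexity over keys and additivity over blocks bound it by the average over keys of the sum of the block divergences. Lemma 3(4) applies to each of these. Passing to the other population costs a factor of at most $2^m$, by (6). Thus $\mathbb E\|e_\ell^{\mathrm{key}}\|^2\le e^{-\Omega(d)}$.

All remaining errors are bounded by $C\sqrt d$. By (8), we may compute their expected squared norms with the true key in place of $\widehat v$, at a cost of $e^{-\Omega(d)}$. The blocks are then independent, and Lemma 3 applies under either population.

*The cutoff:* Put $\Gamma^2=\sum_j\sup_{|t|\le1/2}|F_j(t\widehat\xi_j)-D_j(t)|^2$ for $\beta>\beta_0$, and $\Gamma=0$ otherwise. Lemma 3(1) gives $\mathbb E\|\Gamma\|^2\le Cm^2h/\alpha=Cm^{-2}$. Moreover,
$$|e^{\mathrm{cut}}_\ell|\le\Gamma,\qquad |e^{\mathrm{cut}}_0-e^{\mathrm{cut}}_1|\le4\theta\Gamma,\qquad |r(e^{\mathrm{cut}}_0+e^{\mathrm{cut}}_1)|\le2m\theta\Gamma.$$
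The middle bound is the Schwarz lemma applied to the odd part of $t\mapsto F_j(t\widehat\xi_j)-D_j(t)$. The last follows from (6).

*The reported signs:* By (3),
$$|e^{\mathrm{sign}}_{\ell,j}|\le16\,\theta\sqrt b\,\Lambda_j\,\mathbf 1\{\widehat\xi\in E_j\}.$$
The indicator depends only on earlier blocks, so it is independent of $\Lambda_j$. By Lemma 3(2), levels outside $(\beta_{j-1},\beta_j)$ contribute $o(\theta^2)$ to the expected squared norm. Inside this interval, Lemma 3(3) shows that the earlier decoded signs equal the true signs with probability $1-o(1)$. There we have $b\,\mathbb E\Lambda_j^2\le Cm$, while the interval has length $B/(2m)$. Lemma 4(3) therefore gives
$$\mathbb E\|e_\ell^{\mathrm{sign}}\|^2\le C\theta^2(\theta m+\sqrt m)+e^{-\Omega(d)}\le\frac{C\delta}{\epsilon^{3/2}\sqrt m}+e^{-\Omega(d)}.$$

Combining the three estimates,
$$\mathbb E\big[\|e_0\|^2+\|e_1\|^2\big]\le\frac C{\epsilon^{3/2}\sqrt m}+e^{-\Omega(d)},$$
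$$\mathbb E\big[\|e_0-e_1\|^2+\|r(e_0+e_1)\|^2\big]\le\frac{C\delta}{\epsilon^{3/2}\sqrt m}+e^{-\Omega(d)}.$$
Choose $m$ to be a large multiple of $\epsilon^{-7}$, and then choose $c$ small. For large $d$, these bounds are below $\epsilon^2/8$ and $\epsilon^2\delta/8$. By Markov's inequality, both accuracy conditions hold strictly except with probability $\epsilon/4$.

*Separation:* Fix the codebooks, and let $\widehat{\mathbb P}_\pm$ be the laws of $\widehat\xi$ at $\beta=B$ under the two populations. Let $\varrho$ be the probability that $\widehat\xi\ne\xi$ at this level when the tilt is zero. By Lemma 3(3) and (8), $\varrho\to0$ in probability over the codebooks.

Tilting multiplies the joint law of $(\xi,\widehat\xi)$ by $\prod_j(1\pm\theta\xi_j)$. Thus, pointwise on $\{-1,0,1\}^m$,
$$\widehat{\mathbb P}_\pm=\mathbb P_\pm+O(\varrho),\qquad \widehat{\mathbb P}_+-\widehat{\mathbb P}_-=\mathbb P_+-\mathbb P_-+O(\theta\varrho).$$
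We also have $\mathbb P_\pm\ge\alpha^m$ and $\mathbb P_+-\mathbb P_-=O(\theta)$. The formula $H^2(P,P')=\frac12\sum(P-P')^2/(\sqrt P+\sqrt{P'})^2$ then gives, for small $\varrho$,
$$H^2(\widehat{\mathbb P}_+,\widehat{\mathbb P}_-)=H^2(\mathbb P_+,\mathbb P_-)+O(\theta^2\varrho).$$
Finally,
$$H^2(\mathbb P_+,\mathbb P_-)=1-\big(\alpha+(1-\alpha)\sqrt{1-\theta^2}\big)^m\ge1-(1-\delta)^{3/2}\ge\delta+\frac{\epsilon\delta}2.$$
Since $\theta^2\le4\delta/(\epsilon m)$, data processing gives $H^2(\zeta^0_B,\zeta^1_B)>\delta$ with probability $1-o(1)$. ∎

### 3.5 A Lower Bound for Adaptive Tests

We compare two experiments. Both use random codebooks, the fields of Section 3.3 and a first sample from $\rho_0$. The second sample comes from $\rho_0$ in the *null experiment* and from $\rho_1$ in the *alternative experiment*.

**Lemma 6 (Indistinguishability).** Suppose that $Q\max_ip_i\le h/2$, where the maximum is over all codebooks. The rejection probabilities of any test with budget $Q$ in the two experiments differ by at most
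$$\frac{2n^2}M+\sqrt{\frac{6Q\theta^2m^3}{hN}}.$$

*Proof.* We give the test extra information and bound the divergence between the resulting transcripts. Fix its internal randomness. The keys have the same law in both experiments, and the $2n$ observed keys are distinct except with probability $2n^2/M$. Condition on their being distinct, so that each observation has its own codebooks.

At the start, reveal the following information $\mathcal F$:

- the codebooks of all unobserved keys;
- each observation, together with its pair $(|\xi|,\Pi(\xi))$;
- the rates of the indices that generated each observation.

Given the signs, these rates are uniform and the observed blocks $1,\dots,m$ are independent draws from $\nu$. By Lemma 4(1), $\mathcal F$ has the same law in both experiments.

Call a word in an observation's codebooks *spare* if its index was not used to generate that observation. List the spare words by block and rate, without their indices. Given $\mathcal F$, they are independent draws from $\nu$ and are independent of all sign vectors. The sign vectors are themselves conditionally independent, with the laws in Lemma 4(2). Given its sign vector, an observation's codebooks are recovered by placing each used word at a uniform index of the correct rate and sign, and filling the other indices from the lists. This rule is the same in both experiments.

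An evaluation *opens* a previously unopened observation if $\beta>\beta_0$, the decoded key $\widehat v$ is that observation's key, and one of its spare words is visible. When this happens, reveal its sign vector and all its codebooks. Each evaluation opens at most one observation.

Every reply is determined by the revealed information. This is immediate unless $\beta>\beta_0$ and $\widehat v$ belongs to an observation that remains unopened. In that case only its own words can be visible, and their values $a_i$ are known from $\mathcal F$. Hence the functions $F_j$ are known, and $\widehat\xi$ is $\xi$ with a known set of entries replaced by zero. The vector $\Pi(\widehat\xi)$ agrees with $\Pi(\xi)$ before the first zero of $\widehat\xi$ and vanishes from there on. It is therefore known, and so is (7).

We next bound the chance of an opening. Given the transcript so far, the spare words of an unopened observation remain independent. Each is conditioned only on having been invisible at the earlier evaluations directed to its key. By Markov's inequality, this excludes a set of $\nu$-measure at most $Qp_i/h\le\frac12$. Its conditional density relative to $\nu$ is thus at most $2$. By Lemma 2, the next evaluation causes an opening with conditional probability at most $4m/(hN)$.

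Whether it does so depends only on the spare lists. The conditional probability is therefore identical in both experiments, and the outcome does not change the conditional law of any unrevealed sign vector. In the chain rule for KL divergence, the only non-zero terms come from revealing sign vectors. Each is at most $3\theta^2m^2$ by Lemma 4(2), so the total is at most $12Q\theta^2m^3/(hN)$. Pinsker's inequality completes the proof. ∎

**Theorem 7 (Evaluation lower bound).** Fix $B>0$ and $\epsilon\in(0,\frac14]$. There are $c>0$ and $d_0$, depending only on $B$ and $\epsilon$, such that the following holds whenever
$$d\ge d_0,\qquad e^{-cd}\le\delta\le1-\epsilon,\qquad n\le e^{cd}.$$
Every test that is valid at level $\kappa$ and makes
$$\boxed{Q\le c\,d/\delta}$$
evaluations has power at most $\kappa+\epsilon$ on some instance in $\mathcal A(\delta,\epsilon)$. The instance can be chosen with $|\log(\mathrm d\rho_0/\mathrm d\rho_1)|\le\sqrt\delta/c$.

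*Proof.* Take the parameters of Lemma 5. We have $M=e^{\Omega(d)}$, $\max_ip_i=e^{-\Omega(d)}$, $N=\Omega(d)$ and $\theta^2\le4\delta/(\epsilon m)$. For small enough $c$, Lemma 6 applies and its bound is below $\epsilon/2$.

Validity bounds the null rejection probability by $\kappa$ for every realisation of the codebooks. The average power is therefore less than $\kappa+\epsilon/2$. Suppose that the power exceeded $\kappa+\epsilon$ on every constructed instance in $\mathcal A(\delta,\epsilon)$. Then $\kappa+\epsilon<1$, and by Lemma 5 the average power would be at least $(\kappa+\epsilon)(1-\epsilon/2)\ge\kappa+\epsilon/2$, a contradiction. The likelihood-ratio bound follows from (6). ∎

At $\delta=1-\epsilon$, the smoothed populations are at total variation distance at least $1-\epsilon$. One observation then nearly identifies its population, yet order $d$ evaluations are needed to gain more than $\epsilon$ over a test that ignores the data. For general $\delta$, a test that knew the likelihood ratio would need only $O(1/\delta)$ observations.

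**Remark 8 (Densities).** The theorem also holds if all populations are required to have densities. Replace $\omega$ by $(1-t)\omega+t\omega'$, where $\omega'$ is independent and uniform on the cube, and keep the fitted fields. By dominated convergence, the quantities in (2) are continuous at $t=0$. There are finitely many codebooks and Lemma 5 gives strict inequalities, so one small $t>0$ preserves its conclusion. Lemma 6 still applies, because a test can add this perturbation itself.

### 3.6 The Path-Based Test Attains the Bound

Consider the Jeffreys-weighted denoiser test of [1] on $(0,B]$, with one corruption per observation. It draws $\beta$ with density $2\beta/B^2$, sets $y=\beta\omega+z$, and computes
$$W=\frac{B^2}2\,\psi,\qquad \psi=|\omega-\widehat\eta^1_\beta(y)|^2-|\omega-\widehat\eta^0_\beta(y)|^2.$$
The statistic $\widehat T$ is the difference of the group means of $W$. Its absolute value is compared with those of $R\ge1/\kappa-1$ randomly permuted copies. The test is valid and makes $Q=2n$ evaluations. The next result is a quantitative version of the consistency argument in [1].

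**Proposition 9 (Matching upper bound).** For $\epsilon\le\frac14$, this test has type II error at most $68(2R+1)B^2d/(n\delta)$ on every instance in $\mathcal A(\delta,\epsilon)$.

*Proof.* We compute the mean and bound the second moments. Put $g=\eta^0-\eta^1$ and $\widehat g=g+e_0-e_1$, so that $\psi=\widehat g\cdot(2\omega-\widehat\eta^0-\widehat\eta^1)$. Its conditional mean given $(\beta,y)$ is $\widehat g\cdot(\pm g-e_0-e_1)$ under the two populations. In the inner product of $\|\cdot\|$, this gives
$$\mathbb E\widehat T=\big\langle g+e_0-e_1,\ g-r(e_0+e_1)\big\rangle.$$
Since $\|g\|^2=J\ge4\delta$, both error terms have norm at most $\sqrt J/4$. Hence $\mathbb E\widehat T\ge7J/16$.

The observations and fields lie in the cube, so $|\psi|\le4\sqrt d\,|\widehat g|$. Therefore
$$M_2:=\mathbb E_{\rho_0}W^2+\mathbb E_{\rho_1}W^2\le8B^2d\,\|\widehat g\|^2\le13B^2dJ.$$
The variance of $\widehat T$ is at most $M_2/n$. Given the scores, a permuted statistic has mean zero and variance $2/n$ times their pooled sample variance. Its second moment is thus at most $2M_2/n$.

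The test rejects if $\widehat T>7J/32$ and all permuted statistics have absolute value below $7J/32$. By Chebyshev's inequality, this fails with probability at most
$$\frac{(2R+1)M_2}{n(7J/32)^2}\le\frac{68(2R+1)B^2d}{n\delta}.\qquad∎$$

Thus, for fixed $B$, $\kappa$ and $\epsilon$, any fixed power in $(\kappa+\epsilon,1)$ is attained with $O(d/\delta)$ evaluations, which matches Theorem 7.

## 4 Path Weighting with Exact Fields

Theorem 7 uses small errors in the fields. For the statistics of [1], nearly the same dependence on dimension holds without any error. These statistics draw $K$ corruptions per observation from a density $\mu$ on a truncated path, and they combine the contrasts $\psi$ with a weight $w$. For exact fields, the velocity contrast is a known multiple of the denoiser contrast [1]. Every variant is therefore a function of the $2nK$ pairs $(\beta,\psi)$.

**Proposition 10 (Exact fields).** Fix a range $0<B_0\le\beta\le B$. For large $d$, any $n,K,R$, and any weight, sampling density and representation, there are laws on $\mathbb R^d$ with finite second moments and $H^2(\zeta^0_B,\zeta^1_B)\ge1/10$ on which the test of [1], run with the exact fields, has power at most
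$$\kappa+C\,\frac{nK\log d}d.$$
In this section $C$ depends on $B_0$ and $B$.

*Proof.* We couple the contrasts under the alternative with those under a null. We may assume $nK\le d$. Take one random codebook with $m=1$, $b=d-1$, $\alpha=\frac14$ and $h=1$, and set
$$\rho_0=P_{1/2}\otimes\mathcal N(1/d,1),\qquad \rho_1=P_{-1/2}\otimes\mathcal N(-1/d,1).$$
The two laws of the sign have squared Hellinger distance $\frac34(1-\frac{\sqrt3}2)>\frac1{10}$. By Lemma 3(3), Markov's inequality and data processing, the required separation fails with probability $O(1/d)$ over the codebook.

The exact denoisers of the last coordinate are $(\pm1/d+\beta y_d)/(1+\beta^2)$. That coordinate contributes
$$\frac{4(\omega_d-\beta z_d)}{d(1+\beta^2)^2}$$
to $\psi$. Given everything except the variables $z_d$, the contrasts are therefore independent Gaussians with standard deviations at least $1/(Cd)$.

In the null experiment, draw both samples from $\rho_0$ but retain the fields $\eta^0,\eta^1$. The test rejects with probability at most $\kappa$. Pair every index with one of the same rate and opposite sign. The sampled indices lie in distinct pairs except with probability $e^{-\Omega(d)}$. Replace each index in the second sample by its partner and, when the pairs are distinct, exchange the two words. This produces the blocks and codebook of the alternative experiment, and on that event it leaves the observed blocks unchanged. The last coordinates can be coupled to agree except with probability $n/d$. Use the same noise levels and block noises in both experiments.

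The two codebooks now differ only in the signs attached to at most $2n$ words. Reverse these signs one at a time. Apply (3) with $q$ and $\bar x$ replaced by the mass and mean of the other components. Reversing word $i$ changes either denoiser by at most $C\sqrt d\min(a_i,Z_{-i}/a_i)$, where $Z_{-i}=\alpha+\sum_{i'\ne i}a_{i'}$. It changes $\psi$ by at most $Cd\min(a_i,Z_{-i}/a_i)$. Each evaluation thus contributes at most
$$\sum_i\mathbb E\min\big(1,\ Cd^2a_i,\ Cd^2Z_{-i}/a_i\big)$$
to the total variation distance, where the sum is over the reversed words.

If word $i$ did not generate the observation being corrupted, then $\mathbb Ea_i=p_i=e^{-\Omega(d)}$. If it did, then $\mathbb E[Z_{-i}\mid x_i,y]\le1$ and its rate is uniform on $\mathcal K_1$. By concavity, its term is at most
$$\frac1N\,\mathbb E\sum_k\min\big(1,\ Cd^2A_k,\ Cd^2/A_k\big)\le\frac{C\log d}d,$$
because the $A_k$ form a geometric progression.

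Summing over the $2nK$ evaluations bounds the average power by $\kappa+CnK\log d/d$. Conditioning on the required separation changes this by $O(1/d)$, so a suitable codebook exists. ∎

## 5 Related Work

**Two-sample tests from generative models:** The statistics, their Jeffreys weighting, and their validity and consistency are due to English et al. [1]. English, Fukumizu and Suzuki [10] obtain minimax separation rates for a related test with a designed noise. Wang et al. [11] build a test from the zero-flow criterion and analyse how repeated time draws reduce its variance. We are not aware of an earlier lower bound on the number of denoiser evaluations made by a two-sample test.

**Query complexity of diffusion sampling:** Xun and Price [2] use random codebooks to prove an $\widetilde\Omega(\sqrt d)$ lower bound for sampling. Wang and Zhang [3] and Chen et al. [4] determine the trade-off with score accuracy, which ranges from about $\sqrt d$ to about $d$ evaluations. Mixing codebooks of geometrically growing sizes and cutting off each word's likelihood ratio are their devices, and Section 3.1 builds on them. Their algorithms receive no data, and a single observation would solve their task. Here the algorithm holds exponentially many labelled observations and only has to detect a difference. The additional ingredients are separate codebooks for each key, the reflection of the reported signs, and the accounting of information per discovered word that yields the factor $1/\delta$.

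**Mixture weights and reflected walks:** Scores are insensitive to the weights of well-separated components [12], and diffusion models commit to features within critical windows [13]. Both effects confine the evidence in our example to narrow ranges of noise. The transform in Section 3.2 and its indifference to the sign of the drift are classical [5, 6]. We use it because it is causal and changes few steps, so an accurate denoiser can implement it.

## 6 Discussion and Limitations

On the class $\mathcal A(\delta,\epsilon)$ at fixed accuracy, the independent corruptions of [1] use the optimal order of evaluations among tests that are valid for arbitrary networks.

**Worst-case scope:** The hard fields are designed, and we do not claim that training produces them. The bound does not cover tests that inspect network weights or exploit additional smoothness. Its constant deteriorates quickly as $\epsilon$ decreases, so it describes a rate rather than a practical budget.

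**Accuracy:** The rate $d/\delta$ concerns a class in which the shared squared error may be of size $\epsilon$ even when $\delta$ is smaller. We do not determine the optimal adaptive cost when the entire squared error is $O(\delta)$ with $\delta\to0$, or when it vanishes with $d$. Proposition 10 treats exact fields only for the statistics of [1].

**Validity and sample size:** The proof uses validity when both samples come from $\rho_0$ while the second network is accurate for $\rho_1$. A test allowed to lose its level in that situation is not covered, and it may be cheaper. Finally, Proposition 9 uses order $d/\delta$ held-out observations. We claim optimality for its number of evaluations only.

## References

[1] E. English, W.-C. Lai, Y. Yang, K. Fukumizu, T. Suzuki and C. Lippert. Two-sample testing via path-based inference. arXiv:2610.05684, 2026.

[2] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

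[3] S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

[4] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

[5] J. W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability*, 7, 1975.

[6] L. C. G. Rogers and J. W. Pitman. Markov functions. *Annals of Probability*, 9, 1981.

[7] S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56, 2010.

[8] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

[9] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52, 2006.

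[10] E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.

[11] Y. Wang, L. Wang, S. Liu and T. Suzuki. Zero-flow two-sample tests. arXiv:2607.21542, 2026.

[12] L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

[13] M. Li and S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. *International Conference on Machine Learning*, 2024.
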